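# Threshold depth - a tight complexity measure for asynchronous parallel derivative-free search for stationary points

Claude

*Autonomous unpublished manuscript*

A cluster that minimizes a function from its values is slowed down by uneven evaluation times, communication delays, and failures. This paper determines how much of the loss is unavoidable. A run is described by a partial order that records which results are available when each trial point is chosen. An integer $D$, the threshold depth, is associated with this order. For functions on $\mathbb R^n$ with an $L$-Lipschitz gradient and initial gap at most $\Delta$, the smallest gradient norm that a randomized method can guarantee is shown to be of order $\sqrt{L\Delta/(1+D)}$, provided that $n>80$ and there are at most $2^n$ workers. The upper bound is attained by a single peer-to-peer algorithm that does not know the order. The lower bound holds for every method based on exact function values and for every order fixed in advance, however long the run. Under the same restrictions, and for small $\epsilon$, $p$ workers with unit evaluation time and message delay $\tau$ need time $\Theta(\min\{n,1+\tau+n/p\}L\Delta/\epsilon^2)$ to reach gradient norm $\epsilon$.

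Keywords: asynchronous parallel optimization; derivative-free optimization; lower bounds; communication delay; fault tolerance

Mathematics Subject Classifications: 65K05; 65Y05; 68W15; 90C56; 90C60

## 1 Introduction

Consider the problem of finding an $\epsilon$-stationary point of $f:\mathbb R^n\to\mathbb R$, i.e. a point with $\|\nabla f(x)\|\le\epsilon$, when only the values of $f$ can be computed. If every value requires a simulation, it is natural to spread the evaluations over a cluster. Asynchronous parallel pattern search [1] and the sprouting search of Bűrmen and Tuma [2] do so without synchronisation points. In sprouting search the workers also reuse each other's trial points, and they may leave or join during a run. Later parallel direct search methods are reviewed in [3].

The theory in [2] establishes convergence, while the speedup is examined experimentally. Its authors distinguish two sources of lost time. They argue that waiting caused by uneven evaluation times can be removed by asynchrony, and they regard communication delay as something that only a faster channel can cure. The second assertion is not obvious. A worker that waits for a message can run a whole adaptive search of its own, for instance in a subspace as in [4], and many such searches might be combined to good effect.

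Known complexity results do not decide the matter. One worker needs $O(n\epsilon^{-2})$ evaluations [5, 6], and some asynchronous methods have linear speedup when delays are small [7]. A lower bound of order $\epsilon^{-2}$ for methods that use gradients was proved in high dimension in [8], and recently in fixed dimension [9, 10]. Lower bounds for sequential methods that use function values are given in [11], and for the number of synchronous rounds in [12]. However, neither the number of evaluations nor the length of the longest chain of dependent evaluations reflects the delay. Both are unchanged when the workers of a synchronous cluster are disconnected from each other.

We answer the question for an arbitrary pattern of evaluation times, delays, and failures. Give an evaluation rank 0 if fewer than $n$ results are available when it starts. Otherwise let its rank exceed by one the $n$-th largest rank among the available results. Let $D$ be the rank of an observer who sees all results. We prove that the best gradient norm that can be guaranteed is

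$$\Theta\left(\sqrt{\frac{L\Delta}{1+D}}\right).\tag{1}$$

The upper bound (Theorem 4.3) holds in every dimension. The lower bound (Theorem 5.7) assumes that $n>80$, that there are at most $2^n$ workers, and that the pattern is fixed in advance. It allows randomization, exact real values, and messages of unlimited size. In particular it confirms the assertion of [2] in the worst case: up to a constant factor, nothing is faster than the better of one worker alone and finite differences distributed over the cluster.

Section 2 defines schedules and their depth. The algorithm is described in Section 3 and analysed in Section 4. Section 5 proves the lower bound. Section 6 derives optimal run times for networks and for clusters of changing size, and compares the results with related work.

**Notation.** $\|\cdot\|$ is the euclidean norm, $\|\cdot\|_\infty$ the maximum norm, and $s_+=\max\{s,0\}$. For $L,\Delta>0$ let $\mathcal F$ denote the class of functions on $\mathbb R^n$ with an $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise.

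## 2 Describing an asynchronous run

### 2.1 *Schedules and threshold depth*

We describe a run by its causal order [13], as in the graph oracle model of Woodworth et al. [14].

**Definition 2.1** A *schedule* is a finite set $\mathcal P$ of evaluations with a strict partial order $\prec$. The relation $v'\prec v$ means that the result of $v'$ is available when the trial point of $v$ is chosen, and $v'$ is then called a predecessor of $v$. The schedule *uses $p$ workers* if it is a union of $p$ chains. The set $\mathcal P^*$ is obtained by adding an element $*$ above all of $\mathcal P$.

**Definition 2.2** A *method* on $\mathcal P$ assigns to every $v\in\mathcal P^*$ a point $x_v\in\mathbb R^n$. This point is a Borel function of a common random seed and of the values $f(x_{v'})$, $v'\prec v$. The output is $x_*$.

An evaluation whose result is lost in a failure is simply left out of $\mathcal P$.

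**Definition 2.3** Let $q\ge1$ be an integer. The *rank* $r_q(v)$ of $v\in\mathcal P^*$ is 0 if $v$ has fewer than $q$ predecessors. Otherwise it is one plus the $q$-th largest of their ranks, counted with multiplicity. The *threshold depth* of $\mathcal P$ is $D_q=r_q(*)$.

Thus $D_1$ is the length of the longest chain, and $D$ in (1) is $D_n$. The next lemma shows that the threshold matters only up to a constant factor.

**LEMMA 2.4**

*(a) If $v'\prec v$, then $r_q(v')\le r_q(v)$. Fewer than $q$ predecessors of $v$ have the same rank as $v$.*

*(b) $D_q$ is nonincreasing in $q$, and $D_{kq}\ge\lfloor D_q/k\rfloor$ for every integer $k\ge1$.*

*Proof* Part (a) follows from the definition and from transitivity. Monotonicity in $q$ follows by induction along the order.

Suppose that $r_q(v)>i$, and take a minimal $v'\preceq v$ of rank greater than $i$. It has $q$ predecessors of rank at least $i$, and by minimality their rank is exactly $i$. So $v$ has at least $q$ predecessors of every rank below its own.

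If $r_q(v)\ge k(j+1)$, it follows that $v$ has $kq$ predecessors with $r_q\ge kj$. Induction on $j$ now shows that $r_q(v)\ge kj$ implies $r_{kq}(v)\ge j$. □

### 2.2 *An example*

Let $n$ workers perform $T$ evaluations each, in lockstep. If all results are shared immediately, then $D_n=T$. If results are shared only at the end, then $D_n=\lceil T/n\rceil$. Both schedules have $nT$ evaluations and a longest chain of length $T$. Hence no bound expressed in these two quantities can be tight for all schedules.

## 3 The algorithm

The algorithm performs gradient descent with simplex gradients [15]. It proceeds in stages, and a worker leaves a stage when it has seen $q=2n+2$ results from that stage. Counting rules of this kind are familiar from distributed computing [16] and from asynchronous stochastic gradient methods [17].

Two difficulties arise because the schedule is arbitrary. The first is that any $q$ results must suffice, whichever happen to arrive. We give the evaluations distinct labels from $\{1,\dots,M\}$, formed for instance from a worker number and a counter, and attach a direction to every label. The following lemma is in the spirit of erasure-robust frames [18] and coded search directions [19].

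**LEMMA 3.1** *Let $\sigma=1/(100n^3M^2)$. There exist $d_1,\dots,d_M\in[-1,1]^n$ such that for every set $\mathcal I$ of $2n+2$ labels and every $(a,g)\in\mathbb R\times\mathbb R^n$*

$$\max_{v\in\mathcal I}|a+g^{\rm T}d_v|\ge\sigma\|(a,g)\|_\infty.\tag{2}$$

*Proof* Choose the directions independently and uniformly. The unit sphere of $\|\cdot\|_\infty$ in $\mathbb R^{n+1}$ has a $\sigma/(n+1)$-net with at most $(6n/\sigma)^{n+1}$ members. If (2) fails, some member $(a,g)$ of the net satisfies $|a+g^{\rm T}d_v|\le2\sigma$ for $2n+2$ labels.

If $\|g\|_\infty<1/(2n)$, then $|a|=1$ and this is impossible. Otherwise it has probability at most $4n\sigma$ for each label. The probability of failure is therefore at most

$$(6n/\sigma)^{n+1}(4nM\sigma)^{2n+2}=(96n^3M^2\sigma)^{n+1}<1.\qquad\square$$

The second difficulty is that workers who complete a stage with different results must arrive at the same new origin. Otherwise their later results could not be pooled. We use rounding to a randomly shifted lattice, a standard device for making computations replicable [20].

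Let $\xi_0,\xi_1,\dots$ be independent and uniform in $[0,1]^n$, drawn from the common seed. Fix a failure probability $\beta\in(0,1)$ and put

$$\eta=\sqrt{\frac{L\Delta}{9nM}},\qquad\lambda=\frac{\beta\sigma\eta}{2n^2ML}.$$

Let $[g]_i$ denote a point of $\eta(\xi_i+\mathbb Z^n)$ nearest to $g$.

**Algorithm 1** The program of one worker.

```
init:   stage i := 0;  origin x := 0;  records S := ∅;
work:   whenever idle do
            (i', x') := (i, x);  take an unused label v;
            evaluate F_v := f(x' + λ d_v);
            merge(i', x', {(v, F_v)});
listen: whenever a state (i', x', S') arrives do merge(i', x', S');

merge(i', x', S'):
        if i' > i then (i, x, S) := (i', x', S');
        else if i' = i then S := S ∪ S';
        if |S| ≥ 2n + 2 then
            find (a, g) minimizing the maximum over S of |F_v − a − λ gᵀd_v|;
            x := x − [g]_i / L;  i := i + 1;  S := ∅;
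        if the state has changed then send it to the other workers;
```

The state also carries the earlier origin at which the rounded gradient was shortest, together with that length. This origin is the output. At stage 0 the output is the point 0.

The state consists of $O(n)$ numbers. There is no leader, and a new worker can start from the initial state at any time. For this algorithm $v'\prec v$ means that the result of $v'$ has been passed to the worker of $v$ through a sequence of merges before $v$ starts. The output $x_*$ is taken from the state obtained by merging all states.

## 4 Convergence

Throughout this section $q=2n+2$.

**LEMMA 4.1** *The state used by $v\in\mathcal P^*$ has stage at least $r_q(v)$.*

*Proof* We use induction along the order. Let $r_q(v)=i+1$. Then $q$ predecessors of $v$ were started at stage $i$ or later. Merging never decreases the stage, so the stage of $v$ is at least $i$.

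Suppose it equals $i$. Then these predecessors, and all states through which their results were passed, had stage $i$. So all $q$ records are in $S$. This is impossible, because $|S|<q$ after every merge. □

Define a reference sequence by $\bar x_0=0$ and $\bar x_{i+1}=\bar x_i-\bar g_i/L$, where $\bar g_i=[\nabla f(\bar x_i)]_i$. It does not depend on the schedule.

**LEMMA 4.2** *Let $f\in\mathcal F$. With probability at least $1-\beta$ the following holds for all schedules simultaneously. Every state at stage $i$ has origin $\bar x_i$, and every rounded gradient computed at that stage equals $\bar g_i$.*

*Proof* Put $\delta=Ln\lambda/\sigma$. The point $\bar x_i$ is independent of $\xi_i$. So the probability that some coordinate of $\nabla f(\bar x_i)$ lies within $\delta$ of a rounding boundary is at most $2n\delta/\eta=\beta/M$. No stage $i\ge M$ can be completed. Assume that the event just described occurs for no $i<M$.

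Suppose that all origins at stage $i$ equal $\bar x_i$. The pair $(f(\bar x_i),\nabla f(\bar x_i))$ fits every record of this stage with error at most $Ln\lambda^2/2$. The computed pair $(a,g)$ therefore fits its own records at least this well. Applying (2) to $(a-f(\bar x_i),\lambda(g-\nabla f(\bar x_i)))$ gives $\|g-\nabla f(\bar x_i)\|_\infty\le\delta$. Hence $[g]_i=\bar g_i$, and the claim follows by induction. □

**THEOREM 4.3** *Let $n\ge1$ and $f\in\mathcal F$. With probability at least $1-\beta$, simultaneously for all schedules labelled from $\{1,\dots,M\}$, the output of Algorithm 1 satisfies*

$$\|\nabla f(x_*)\|\le6\sqrt{\frac{L\Delta}{1+D_n}}.$$

*Proof* Assume the conclusion of Lemma 4.2, and let $K\le M$ be the final stage. We have $\|\bar g_i-\nabla f(\bar x_i)\|\le\zeta$, where $\zeta=\eta\sqrt n/2=\frac16\sqrt{L\Delta/M}$. The Lipschitz condition gives

$$f(\bar x_{i+1})\le f(\bar x_i)-\frac{\|\nabla f(\bar x_i)\|^2-\zeta^2}{2L}.$$

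If $K\ge1$, summation shows that $\min_{i<K}\|\nabla f(\bar x_i)\|\le\sqrt{2L\Delta/K}+\zeta$. Selecting the origin by $\|\bar g_i\|$ adds at most $2\zeta$, so $\|\nabla f(x_*)\|\le2\sqrt{L\Delta/K}$. If $K=0$, we use $\|\nabla f(0)\|\le\sqrt{2L\Delta}$.

In both cases $\|\nabla f(x_*)\|^2\le8L\Delta/(1+K)$. Since $q\le4n$, Lemmas 4.1 and 2.4 give $1+K\ge(1+D_n)/4$. □

Because the theorem covers all schedules at once, the evaluation times and delays may depend on the trial points in any way. The bound $M$ affects the directions and the required precision, but not the rate.

## 5 The lower bound

We construct a function whose approximate stationary points lie at the end of a hidden valley with $J$ turns. The function falls by $O(J)$ along the valley, and each turn takes of the order of $n$ values to discover.

Hidden descending paths go back to Vavasis [21], and chains of random directions are used in [8]. A recursive hierarchy of rooms appears in the fixed-dimension lower bound of [10], from which we take the term. The additional property needed here is that an exact value normally reveals only one linear measurement of the next turn, and nothing about later turns. A deep valley must have wide walls, and moving these walls would betray its course. We therefore build them from nested rooms that never move.

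### 5.1 *The cost function*

Write $x=(t,y)\in\mathbb R\times\mathbb R^\nu$ with $\nu=n-1$. We describe how the function of $y$ changes as the coordinate $t$ grows. This coordinate is unrelated to the run time of a method.

Let $\theta(s)=10s^3-15s^4+6s^5$ on $[0,1]$, extended by 0 to the left and by 1 to the right. This function is $C^2$, with $\theta(1/2)=1/2$ and $0\le\theta'\le2$. On $[0,2/3]$ we have $\theta\le10s^3$ and $\theta'\ge10s^2/3$, and $\theta(2/3)>3/4$. Therefore

$$\theta'\ge\tfrac12\theta^{2/3}\quad\text{wherever }\theta\le3/4.\tag{3}$$

Put $\varphi(s)=\int_{-\infty}^s\theta$. The scales are

$$R_k=2^{200\cdot1.1^k},\qquad H_k=R_k^{3/2}\qquad(k\ge-2),$$

and the branching numbers are $B_0=0$ and $B_k=\lfloor H_k/H_{k-1}\rfloor$ for $k\ge1$. Note that

$$R_k=R_{k-1}^{1.1}\ge2^{16}R_{k-1},\qquad H_k=R_{k-2}^{1.815}\le R_{k-2}^2.\tag{4}$$

The valley is traced by a *well* with centre $\gamma(t)$ and radius $\rho(t)$. Its course is determined by unit vectors $u_1,u_2,\dots\in\mathbb R^\nu$ through the following recursion. The counter $j$ is global and starts at 0.

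**Algorithm 2** The course of the well.

```
room(k):     (on entry the well has radius R_k; let c be its centre)
             open a room of level k with centre c and radius R_k;
             repeat B_k times:  step(k, c);  room(k − 1);
             step(k, c);
             phase: keep the well fixed and close the room;

step(k, c):  j := j + 1;  z_j := c + R_k u_j / 2;
             phase: change the radius of the well to R_{k−2};
             phase: move the centre of the well to z_j;      (move j)
             phase: change the radius of the well to R_{k−1};
```

Each phase at level $k$ occupies an interval of $t$ of length $R_k$. When the fraction $s$ of the phase has elapsed, the changing quantity equals $(1-\theta(s))\cdot\text{old}+\theta(s)\cdot\text{new}$.

A room is open on a half-open interval that ends with its closing phase. It *includes* all moves made during this interval. Those made at its own level are its *own* moves. The levels of consecutive moves differ by exactly one.

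The recursion starts at $t=0$ with a *root* room of level $m\ge1$ and centre 0. The root has $B$ children, for some $1\le B\le B_m$. It has no closing phase and is regarded as open for all $t\in\mathbb R$. Let $J$ be the total number of moves and $t_{\rm e}$ the end of the last phase. The well is constant for $t\le0$ and for $t\ge t_{\rm e}$.

**LEMMA 5.1** *The phases of a room of level $k$ and of its descendants have total length at most $H_k$. For every integer $J'\ge2$ one can choose $m$ and $B$ so that $J'\le J\le2J'$ and $t_{\rm e}\le4H_0J$.*

*Proof* Let $T_k$ be the total length and $J_k$ the number of moves for a full room of level $k$. Then $T_0=4R_0$, $J_0=1$, and

$$T_k=B_kT_{k-1}+(3B_k+4)R_k,\qquad J_k=B_k(J_{k-1}+1)+1.$$

It follows that

$$\frac{T_k}{H_k}\le\frac{T_{k-1}}{H_{k-1}}+7R_{k-1}^{-0.4},\qquad\frac{J_k}{H_k}\ge\left(1-R_{k-1}^{-0.15}\right)\frac{J_{k-1}}{H_{k-1}}.$$

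Since $R_k\ge2^{200+20k}$ for $k\ge0$, we obtain $T_k\le H_k$ and $J_k\ge H_k/(2H_0)$. For the root, $t_{\rm e}\le T_m$ and $J=B(J_{m-1}+1)+1$. Also

$$t_{\rm e}\le B(H_{m-1}+6R_m)\le2BH_{m-1}\le4H_0J.$$

As $(m,B)$ runs through its values in lexicographic order, $J$ starts at 3, tends to infinity, and at most doubles at each step. □

Every open room has a *floor height*. For the root it is $h_m(t)=H_m+\varphi(t+1)$. For another room of level $k$, opened at $t=a$, it is $h_k(t)=H_k+t-a$ until the closing phase. During that phase it rises to the floor of the parent:

$$h_k(t)=(1-\theta(s))(H_k+t-a)+\theta(s)h_{k+1}(t).$$

For a given $t$ the open rooms have levels $\kappa,\kappa+1,\dots,m$, and only the innermost one can be closing. For $0\le t\le t_{\rm e}$, a room that is not closing has $H_k\le h_k\le3H_k$ and $h_k'=1$. A closing room has

$$H_\kappa\le h_\kappa\le h_{\kappa+1},\qquad1\le h_\kappa'\le7R_\kappa^{0.65},\qquad h_\kappa''=O(1).\tag{5}$$

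Here we used $H_{\kappa+1}/R_\kappa=R_\kappa^{0.65}$. In all cases $h_k\le h_{k+1}$.

The well and the open rooms other than the root are called the *objects* present at $t$. An object with centre $c$ and radius $r$ has the profile $\theta(\|y-c\|/r-1)$. Its *region* is the open ball of radius $2r$ about $c$, and the profile equals 1 outside the region. Let $W$ be the profile of the well and $W_k$ that of the open room of level $k<m$. With $V(y)=R_m\varphi(\|y\|/R_m-1)$ define

$$f(t,y)=V(y)-\frac t2+h_\kappa W+\sum_{k=\kappa}^{m-1}(h_{k+1}-h_k)W_k+\varphi(t-t_{\rm e})(1-W).\tag{6}$$

The centre of the well stays within $(R_\kappa+R_{\kappa-1})/2$ of the centre of the innermost room. Together with (4) this gives the following properties.

- **(N1)** The region of a room of level $k<m$ lies within distance $R_{k+1}$ of the centre of its parent.
- **(N2)** The region of the well lies within distance $R_\kappa$ of the centre of the innermost room. The exceptions are the first phase of that room and $t\le0$, when the two are concentric and $\rho\le R_\kappa$.
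- **(N3)** $R_{\kappa-2}\le\rho\le R_\kappa$ and $\|\gamma'\|+2|\rho'|\le4$. Moreover $\|\gamma''\|+|\rho''|=O(1/R_\kappa)$.

### 5.2 *Smoothness and stationary points*

**LEMMA 5.2** *The function $f$ is $C^2$ and has compact level sets. Its gradient is $L_0$-Lipschitz for an absolute constant $L_0$, and $f(0)-\inf f\le t_{\rm e}$.*

*Proof* While the set of open rooms stays the same, all ingredients of (6) are $C^2$. When a room of level $k$ opens, the term $h_{k+1}W$ is replaced by $h_{k+1}W_k+h_k(W-W_k)$. At that value of $t$ the difference $W-W_k$ vanishes together with its first and second derivatives. When a room finishes closing, the same is true of $h_{k+1}-h_k$. So $f$ is $C^2$.

By (N3), a profile of radius $r$ has gradient $O(1/r)$ and Hessian $O(1/r^2)$ with respect to $(t,y)$. Its product with a coefficient $h(t)$ therefore has Hessian $O(1)$ whenever $h=O(r^2)$, $h'=O(r)$, and $h''=O(1)$.

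By (4) and (5) these conditions hold for the coefficient of each $W_k$. They hold for the coefficient of $W$ outside the closing phases, where $h_\kappa\le3H_\kappa\le3\rho^2$. In a closing phase $\rho=R_{\kappa-1}$, so $h_\kappa\le3H_{\kappa+1}\le3\rho^2$ and $h_\kappa'\le7\rho$. For $t\ge t_{\rm e}$ the total coefficient of $W$ is $h_m-\varphi(t-t_{\rm e})$, which lies in $[H_m,3H_m]$ and has bounded derivatives.

The terms with $k>\kappa$ do not depend on $t$, and by (N1) their Hessians have disjoint supports. The Hessians of $V$ and $\varphi$ are bounded. This proves the Lipschitz bound.

Finally $f(0)=0$ and $f\ge V(y)-t/2+\varphi(t-t_{\rm e})$. The right side is at least $-t_{\rm e}$ and tends to infinity with $\|x\|$. □

**LEMMA 5.3** *If $\|\nabla f(t,y)\|\le1/20$, then $t>t_{\rm e}$ and $y$ lies in the region of the well.*

*Proof* For $t\le0$ we have $\|\nabla_yf\|\ge\|\nabla V\|=W$ and $\partial_tf\le W-1/2$. Hence $\|\nabla f\|\ge1/4$. For $t>t_{\rm e}$ and $y$ outside the region of the well, $\partial_tf=1/2$.

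Let $0\le t\le t_{\rm e}$ and suppose that $\|\nabla f\|\le1/20$. By (N1) and (N2), wherever $\nabla_yW\ne0$ the $y$-gradients of the other terms of (6) are nonnegative multiples of $\nabla_yW$. Therefore

$$h_\kappa\|\nabla_yW\|\le1/20.\tag{7}$$

By (N3), $|\partial_tW|\le4\|\nabla_yW\|$. With the convention $W_m=0$ we have

$$\partial_tf=-\tfrac12+E+h_\kappa\partial_tW,\qquad E=h_\kappa'(W-W_\kappa)+W_\kappa.$$

It follows that $1/4\le E\le3/4$. Property (N2) gives $0\le W_\kappa\le W$, so $W\le E\le h_\kappa'W$. Hence

$$\frac1{28R_\kappa^{0.65}}\le W\le\frac34.$$

Now (3) yields

$$h_\kappa\|\nabla_yW\|\ge\frac{H_\kappa W^{2/3}}{2R_\kappa}\ge\frac{R_\kappa^{1/2-13/30}}{2\cdot28^{2/3}}>\frac1{20},$$

which contradicts (7). □

### 5.3 *The information in one evaluation*

The *key* of the well at $t$ is the number of moves whose midpoint is at or before $t$. The key of a room opened directly after step $j$ is $j$, and its centre is $z_j$. No object has a larger key than the well. At most two objects present at the same $t$ share a key.

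Let $0\le i<J$. A point $(t,y)$ is a *breach at $i$* if $y$ lies in the region of an object that is present at $t$ and has key greater than $i$. Let $A(i,t)$ be the innermost room that is open at $t$ and includes move $i+1$.

For a room $A$, let $\ell(A)$ be the index of its last move. The *guards* of $A$ are the indices of its own moves and of the last moves of its children. Keys, guards, and $A(i,t)$ do not depend on the vectors $u_j$.

**LEMMA 5.4**

*(a) Let move $j$ have level $k$. An object with key $j$ has radius at most $R_{k-1}$ and centre $b+\alpha u_j$. Here $\alpha\ge R_k/4$ is determined by $t$, and $b$ is determined by $t$ and the vectors other than $u_j$.*

*(b) If $x$ is not a breach at $i$, then $f(x)$ is given by a formula in $x$, $u_1,\dots,u_i$, and one product $a^{\rm T}u_{i+1}$. The vector $a$ is determined by $x$ and $u_1,\dots,u_i$.*

*(c) If $A$ is open at $t$, all objects present at $t$ are determined by $u_1,\dots,u_{\ell(A)}$.*

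*(d) If $(t,y)$ is a breach at $i$, then $y$ lies in the region of an object whose key exceeds $i$ and is a guard of $A(i,t)$.*

*Proof* (a) A room with key $j$ has radius $R_{k-1}$. The well has key $j$ from the midpoint of move $j$ to that of move $j+1$, if there is one. That move has level at most $k+1$, so the radius of the well stays at most $R_{k-1}$. The centre is $z_j$, or a convex combination of $z_j$ with $z_{j-1}$ or $z_{j+1}$ in which $z_j$ has weight at least $1/2$. The coefficient of $u_j$ is $R_k/2$ in $z_j$, zero in $z_{j-1}$, and nonnegative in $z_{j+1}$.

(b) In (6) set the profiles of all objects with key greater than $i$ equal to 1. The other objects are determined by $u_1,\dots,u_i$, except for the well in the first half of move $i+1$. Its centre is then $b'+\alpha'u_{i+1}$, with $b'$ and $\alpha'$ determined by $t$ and $u_1,\dots,u_i$. Since $\|u_{i+1}\|=1$, the distance from this centre to $y$ depends on $u_{i+1}$ only through $(y-b')^{\rm T}u_{i+1}$.

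(c) No move after $\ell(A)$ has started by $t$.

(d) Let $A=A(i,t)$. The room $A$ and its ancestors were opened before move $i+1$, so none of them has key greater than $i$. The well has key greater than $i$, so move $i+1$ started before $t$.

Suppose that a child $A'$ of $A$ is open at $t$. By (N1) and (N2), $y$ lies in its region. The room $A'$ does not include move $i+1$, so it was opened after that move. Its key therefore exceeds $i$, and it is the index of an own move of $A$.

If no child is open, the object in question is the well. Its key is the index of an own move of $A$ or of the last move of a child. □

The next lemma is the standard consequence of rotational invariance for adaptive linear measurements.

**LEMMA 5.5** *Let $u$ be uniform on the unit sphere of $\mathbb R^\nu$, and let $1\le q\le\nu/2$. Suppose that $g$ is computed from fewer than $q$ adaptively chosen products $a^{\rm T}u$. Then for $0<\delta\le1$*

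$$\Pr(\|g-u\|\le\delta)\le(2\delta)^{\nu/2}.$$

*Proof* By orthogonalizing and adding measurements, we may assume that there are exactly $q$ orthonormal measurement vectors and that their span contains $g$. Given the answers so far, the unmeasured component of $u$ is uniform on a sphere in the orthogonal complement. The answers are thus distributed as the first $q$ coordinates of $u$.

The squared distance from $u$ to the span is therefore distributed as $X/(X+Y)$, where $X$ and $Y$ are independent chi-square variables with $\nu-q$ and $q$ degrees of freedom. The probability that it is at most $\delta^2$ is bounded by

$$\mathbb E\,e^{(Y-(\delta^{-2}-1)X)/4}=2^{q/2}\left(\frac{1+\delta^{-2}}2\right)^{-(\nu-q)/2}\le2^{\nu/2}\delta^{\nu-q}\le(2\delta)^{\nu/2}.\qquad\square$$

### 5.4 *The progress of an arbitrary method*

Let $n>80$ and $q=\lfloor\nu/2\rfloor$. Let $u_1,\dots,u_J$ be independent and uniform on the unit sphere. Fix a schedule that uses $p$ workers, and a deterministic method on it.

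List $\mathcal P^*$ in an order that extends $\prec$ and in which $r_q$ is nondecreasing. By Lemma 2.4(a) this is possible, and at most $pq+1\le pn$ elements have any given rank.

We go through the list and maintain a *frontier* $i$, which starts at 0.

1. If the rank of the next element $v$ exceeds that of the previous element, increase $i$ by one. We say that $v$ is *handled* at the resulting value of $i$.
2. If $x_v=(t,y)$ is a breach at $i$, call the room $A=A(i,t)$ *breached* and let $i$ jump to $\ell(A)$.

The process stops as soon as $i=J$. A room is breached at most once. All elements handled at the same frontier have the same rank.

In a long run some breaches will occur by chance. The next lemma shows that they are too rare to matter.

**LEMMA 5.6** *A given room $A$ of level $k$ is breached with probability at most $6pn\,4^{-\nu}2^{-k}$.*

*Proof* Fix a guard $j$ of $A$, and condition on all vectors other than $u_j$. We simulate the method and the frontier for as long as $i<j$. For a point $x=(t,y)$ handled at $i$ there are two cases.

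- If $\ell(A(i,t))<j$, we compute $f(x)$ and update the frontier exactly. By Lemma 5.4(c) this requires only $u_1,\dots,u_{j-1}$.
- Otherwise we assume that $x$ is not a breach and answer with the formula of Lemma 5.4(b). This involves $u_j$ only if $i=j-1$, and then through one product.

If the assumption in the second case is wrong, the true frontier jumps to $j$ or beyond. Hence every element that is truly handled at a frontier below $j$ has the same frontier and the same point in the simulation.

The simulated frontiers do not depend on $u_j$. This is clear until they reach $j-1$. At $i=j-1$ only the second case occurs, so the frontier stays there until the rank changes.

The elements handled at $j-1$ have equal rank. By Lemma 2.4(a), each has fewer than $q$ predecessors among them. Since $\prec$ is transitive, its simulated point can be computed by making only the measurements that belong to these predecessors. Thus every simulated point is determined by fewer than $q$ adaptive linear measurements of $u_j$.

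Move $j$ has level $k$ or $k-1$. Put $R=R_{k-2}$. If a point lies in the region of an object with key $j$, Lemma 5.4(a) gives

$$\|(y-b)/\alpha-u_j\|\le8R^{-0.1}.$$

There are at most two such objects. By Lemma 5.5, a given simulated point lies in the region of one of them with probability at most $2(16R^{-0.1})^{\nu/2}$.

The room $A$ can be breached only at a frontier $i$ for which it includes move $i+1$. By Lemma 5.1 there are at most $H_k$ such frontiers. In the simulation, the elements handled at these frontiers form a set of size at most $pnH_k$ that does not depend on $u_j$.

The room has at most $2B_k+1\le3R^{0.165}$ guards, and $H_k=R^{1.815}$. By Lemma 5.4(d), the probability that it is breached is at most

$$6pnR^2(16R^{-0.1})^{\nu/2}=6pn\,4^\nu R^{2-\nu/20}\le6pn\,4^\nu R^{-\nu/40}.$$

The last step uses $\nu\ge80$. Finally $R\ge2^{160+16k}$, so $R^{-\nu/40}\le16^{-\nu}2^{-k}$. □

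**THEOREM 5.7** *There is an absolute constant $c>0$ with the following property. Let $n>80$, and let $\mathcal P$ be a schedule that uses at most $2^n$ workers. For every method on $\mathcal P$ there is a $C^2$ function $f\in\mathcal F$ with compact level sets such that*

$$\Pr\left(\|\nabla f(x_*)\|\le c\sqrt{\frac{L\Delta}{1+D_n}}\right)\le2^{-n/2}.$$

*Proof* Use Lemma 5.1 to choose $6(1+D_n)\le J\le12(1+D_n)$. Since $3q\ge n$, Lemma 2.4 gives $D_q\le3D_n+2\le J/2$.

Fix the seed and apply the method to the random function (6). Suppose that $\|\nabla f(x_*)\|\le1/20$. By Lemma 5.3 the output lies in the region of the well with key $J$, so the frontier reaches $J$. Changes of rank contribute at most $D_q$ to the frontier. The jumps must therefore contribute at least $J/2$.

The jump caused by a room is at most the number of moves that it includes. The rooms of one level include at most $J$ moves altogether. By Lemma 5.6 the expected sum of all jumps is at most $12pn\,4^{-\nu}J$. Markov's inequality gives

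$$\Pr(\|\nabla f(x_*)\|\le1/20)\le24pn\,4^{-\nu}\le96n\,2^{-n}\le2^{-n/2}.$$

After averaging over the seed, we can fix $u_1,\dots,u_J$ so that the same bound holds for the randomized method.

It remains to rescale. By Lemmas 5.1 and 5.2 the initial gap is at most $\Delta_0=48H_0(1+D_n)$. Put $\mu=\sqrt{L\Delta_0/(L_0\Delta)}$. The functions $(\Delta/\Delta_0)f(\mu x)$ belong to $\mathcal F$, and any method for them is also a method for (6). The rescaling multiplies gradient norms by $\sqrt{L\Delta/(L_0\Delta_0)}$. The theorem follows with $c=1/(20\sqrt{48H_0L_0})$. □

Theorems 4.3 and 5.7 together prove (1) for methods that succeed with probability at least $1/2$.

An exponential limit on the number of workers is necessary. For $L=\Delta=1$ there is an $\epsilon/2$-stationary point within distance $2/\epsilon$ of the origin. Finite differences on a net of this ball find an $\epsilon$-stationary point with $(O(\epsilon^{-2}))^n$ simultaneous evaluations, and such a schedule has $D_n=1$.

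## 6 Consequences for clusters of workstations

### 6.1 *Distribution of work and communication delay*

Consider a network of $p$ workers. Worker $j$ needs time $e_j>0$ for one evaluation. Information travels between workers $i$ and $j$ in time $\tau_{ij}=\tau_{ji}\ge0$, where $\tau_{ii}=0$ and the triangle inequality holds. Workers may idle and may choose when to start their evaluations. Define

$$s^*=\min_i\ \min\Big\{s\ge0:\ \sum_{j=1}^p\Big\lfloor\frac{(s-\tau_{ij})_+}{e_j}\Big\rfloor\ge n\Big\}.\tag{8}$$

This is the shortest time in which some worker can collect $n$ new values.

**COROLLARY 6.1** *Let $n>80$, $p\le2^n$, and $\epsilon^2\le c^2L\Delta/4$. The least time in which the network can find an $\epsilon$-stationary point of every $f\in\mathcal F$, with probability at least $1/2$, is $\Theta(s^*L\Delta/\epsilon^2)$.*

*Proof* For the upper bound run Algorithm 1, and let $i$ attain the minimum in (8). Suppose that an evaluation started by worker $i$ at time $T$ would have rank $r_n\ge r$. Every worker $j$ that contributes to (8) satisfies $\tau_{ij}+e_j\le s^*$. By time $T+s^*$ it has received the state of $i$ and finished the evaluation it was then running. By time $T+2s^*$ worker $i$ has received $n$ results of rank at least $r$. So its rank grows by at least one in every period $2s^*$, and Theorem 4.3 applies to the evaluations known to it.

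For the lower bound consider any method that stops by time $T$. Divide the time of worker $j$ into slots of length $e_j/2$. In each slot evaluate the point on which the worker is busy at the start of the slot, or 0 if it is idle. Order two slots if information can travel from the end of the first to the start of the second. Every completed evaluation contains a whole slot, so the method can be simulated on this fixed schedule.

Let $T_r$ be the earliest start of a slot of rank at least $r$. Suppose that a slot of rank at least $r+1$ starts at worker $i$ at time $T_r+s$. Counting its predecessors of rank at least $r$ gives

$$n\le\sum_j\Big\lfloor\frac{2(s-\tau_{ij})_+}{e_j}\Big\rfloor\le\sum_j\Big\lfloor\frac{(2s-\tau_{ij})_+}{e_j}\Big\rfloor.$$

Hence $s\ge s^*/2$ and $D_n\le1+2T/s^*$. Theorem 5.7 requires $1+D_n\ge c^2L\Delta/\epsilon^2$, so $T\ge c^2s^*L\Delta/(4\epsilon^2)$. □

**COROLLARY 6.2** *Under the assumptions of Corollary 6.1, let $e_j=1$ for all $j$ and $\tau_{ij}=\tau$ for $i\ne j$. The optimal run time is*

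$$\Theta\Big(\min\Big\{n,\ 1+\tau+\frac np\Big\}\frac{L\Delta}{\epsilon^2}\Big).$$

*Proof* Clearly $s^*\le n$ and $s^*\le\tau+\lceil n/p\rceil$. If $s^*<1+\tau$, only one worker contributes to (8), so $s^*\ge n$. Otherwise $s^*\ge\max\{1+\tau,n/p\}$. □

The best worst-case speedup is thus of order $\max\{1,\min\{p,n/(1+\tau)\}\}$. When a message takes as long as $n$ evaluations, even $2^n$ workers gain only a constant factor over one worker.

Formula (8) also shows the effect of topology. Consider a $d$-dimensional mesh with unit evaluation times, unit link delays, and side at least $n^{1/(d+1)}$. There $s^*=\Theta(n^{1/(d+1)})$, with constants depending on $d$.

### 6.2 *Fault tolerance and scalability*

Suppose that evaluations take unit time, that results are shared without delay, and that $p_t$ evaluations are completed in time slot $t$. The numbers $p_t$ are fixed in advance but may vary arbitrarily as workers fail or join.

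**COROLLARY 6.3** *Let $n>80$ and $p_t\le2^n$ for all $t$. The smallest gradient norm that can be guaranteed on $\mathcal F$ with probability $1/2$ after $T$ slots is*

$$\Theta\left(\sqrt{\frac{L\Delta}{1+\sum_{t=1}^T\min\{1,p_t/n\}}}\right).$$

*Proof* Group consecutive slots, ending a group as soon as it contains at least $n$ evaluations. Then $D_n$ is the number of completed groups. Each of them contributes between 1 and 2 to the sum, and the remaining slots contribute less than 1. Now apply Theorems 4.3 and 5.7. □

### 6.3 *Comparison with other results*

The closest results concern stochastic gradients. The lower bounds of [14] for convex problems apply to arbitrary dependency graphs, but they are expressed through size and longest chain. For convex problems with intermittent communication, the better of a single machine and a minibatch method is optimal up to logarithmic factors [22]. Tyurin and Richtárik [17, 23] obtained optimal and nearly optimal times for workers with different speeds and delays. Their formulas resemble (8), with a batch size in place of $n$.

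In those models progress is limited by noise. Here the values are exact, so the geometry of the function alone must limit what an evaluation reveals. Theorems 4.3 and 5.7 also match for each individual schedule, whether or not it comes from a fixed network.

The lower bound applies to pattern search [1], to sprouting search [2] with any finite search process based on function values, and to their hybrids. It does not conflict with the speedups measured in [2], which compare one algorithm with itself on particular problems of small dimension. Algorithm 1 shares the peer-to-peer structure of sprouting search. Unlike that framework, it needs $L$, $\Delta$, a bound on the number of labels, and a common seed.

## 7 Conclusion

The threshold depth of an asynchronous run was defined by a simple counting rule on its causal order. For functions with a Lipschitz gradient, $n>80$, and at most $2^n$ workers, it determines the best attainable gradient norm up to an absolute constant. One leaderless algorithm attains this bound on all schedules. Optimal run times follow for networks with unequal workers and delays, and for clusters whose size changes during the search.

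The constant in the lower bound is extremely small, and neither it nor the limit on the dimension was optimized. The analysis treats arithmetic and message size as free. It leaves open whether a similar measure governs convex functions or functions with Lipschitz higher derivatives.
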